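\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{paralist}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{E}
\newcommand{\I}{I}
\newcommand{\mbf}{\boldsymbol}
\newcommand{\trans}{^{\top}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\Large\bf Minimax inference for the multivariate coefficient of variation\\ of normal data: when the sample coefficient is optimal\\ and when it is not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for the Voinov--Nikulin multivariate coefficient of variation (MCV) is usually based on its sample version. This reduction rests on invariance under linear maps, and in two or more dimensions the Hunt--Stein theorem does not justify it. We study whether it loses information for normal data with unknown mean and covariance matrix. For one-sided tests in a single group it does not: the noncentral $F$-test is maximin among all tests, for every dimension $d$, sample size $n>d$, level, null value and alternative. For $d\ge2$ the answer changes in the presence of several groups. A test based on the sample MCVs can be maximin between two vectors of MCVs if and only if these differ in exactly one group, and in balanced problems with many groups the loss appears in the error exponent. Estimation shows a Stein phenomenon. Under squared error on any compact interval of positive MCVs, no function of the sample MCV is minimax. If $n-d$ is even, every nonconstant such function is inadmissible. The better procedures use one further statistic, the sample MCV of the first $d-1$ variables.
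\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficient of variation expresses the standard deviation as a multiple of the mean. Since it does not depend on the unit of measurement, it is a common index of precision in laboratory work and in quality control. Several extensions to $d$-dimensional data have been proposed, see \cite{AZ} for a comparison. We consider the multivariate coefficient of variation (MCV) of \cite{VN} and its reciprocal, the standardized mean,
\begin{align*}
C=(\mbf\mu\trans\mbf\Sigma^{-1}\mbf\mu)^{-1/2},\qquad B=(\mbf\mu\trans\mbf\Sigma^{-1}\mbf\mu)^{1/2}.
\end{align*}
Both are unchanged by nonsingular linear maps of the data. The parameter $B$ is also known as the Mahalanobis length of the mean and, in finance, as the maximal Sharpe ratio.

A range of inference methods is available. For one normal sample, the noncentral $F$-distribution yields exact tests, confidence bounds \citep{Reiser} and control charts \citep{Yeong}. Equality of several MCVs was treated by \cite{AH}. \cite{DS22} developed Wald-type and permutation tests for general factorial designs, and extended them to the other MCVs in \cite{DS23}. Related work concerns the selection of the group with the largest $B$ \citep{AR} and the estimation of noncentrality parameters \citep{Chow,KRS}. All of these methods start from the sample MCV $\widehat C$ or from a robust analogue with the same invariance. Comparisons among them therefore leave a basic question open: how well can one do at all, and is it enough to look at $\widehat C$?

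Under normality, $\widehat C$ is the maximal invariant function of the sufficient statistic. Ordinarily, the Hunt--Stein theorem would then show that the reduction to $\widehat C$ costs nothing in the minimax sense. But this theorem needs an amenable group, and the general linear group is not amenable for $d\ge2$. The difficulty is real, since fully equivariant estimators of $\mbf\Sigma$ can fail to be minimax \citep{JS}.

Earlier work on this question concerns the hypothesis $\mbf\mu=\mbf 0$, that is, $C=\infty$. There, Hotelling's test is admissible \citep{Stein,KS} and locally minimax \citep{GK}. \cite{GKS} proved its exact minimaxity for $d=2$ and $n=3$ by reducing the data with the amenable group of triangular matrices, and their result was extended by \cite{LPS} and \cite{Sal}. For restricted alternatives see \cite{Tsai}. Hypotheses about an MCV, however, specify a finite value of $C$. The triangular reduction then leaves nuisance parameters under the null hypothesis as well as under the alternative. We are not aware of an earlier exact minimax result among all procedures in this situation.

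For normal data and sample sizes larger than $d$, we prove the following.
\begin{enumerate}[(i)]
\item In one group, the one-sided noncentral $F$-test for the MCV is maximin among all tests, whatever the dimension, sample size, level, null value and alternative.
\item For $d\ge2$, a test based on the sample MCVs can be maximin between two given vectors of finite MCVs if and only if the vectors differ in exactly one group.
\item For $d\ge2$, if the vectors differ in the same way in many groups of equal size, tests based on the sample MCVs have a strictly suboptimal error exponent.
\item For $d\ge2$, no function of $\widehat C$ is a minimax estimator of $C$, $B$ or $\log C$ under squared error on a compact interval of positive MCVs. If $n-d$ is even, every nonconstant function of $\widehat C$ is inadmissible there.
\end{enumerate}
The proof of (i) also covers Hotelling's case $C=\infty$, but our contribution concerns finite values. It starts from the reduction of \cite{GKS} and does not solve their integral equation by computation. Instead, both least favorable priors are obtained by stopping a single Markov chain at two levels. Results (ii)--(iv) follow from a rigidity property of posterior means, which is proved by continuing the likelihood analytically beyond the sample space.

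The paper has the following structure. Section~\ref{sec:setup} introduces the model and the reduced likelihoods. Section~\ref{sec:one} treats a single group, Section~\ref{sec:several} several groups and Section~\ref{sec:est} estimation. Section~\ref{sec:concl} discusses what remains open. The proofs are collected in the appendix.

\section{The set-up}\label{sec:setup}

We observe independent vectors
\begin{align*}
\mbf X_{ij}\sim N_d(\mbf\mu_i,\mbf\Sigma_i),\qquad i=1,\ldots,k,\quad j=1,\ldots,n_i,\quad n_i>d,
\end{align*}
where all means and all nonsingular covariance matrices are unknown. In a factorial design the groups are the cells of the layout. Let $\mbf C=(C_1,\ldots,C_k)\trans$ be the vector of MCVs. A supremum or infimum over $\mbf C=\mbf c$ runs over all means and covariance matrices with these MCVs. Tests may be randomized.

In the rest of this section we consider one group and drop its index. With the sample mean $\mbf{\widehat\mu}$ and the sample covariance matrix $\mbf{\widehat\Sigma}$ with divisor $n$, put $\widehat C=(\mbf{\widehat\mu}\trans\mbf{\widehat\Sigma}^{-1}\mbf{\widehat\mu})^{-1/2}$. Then $(n-d)/(d\,\widehat C^2)$ has the $F$-distribution with $d$ and $n-d$ degrees of freedom and noncentrality $n/C^2$. We write $F_c$ for the distribution function of $\widehat C$ when $C=c$.

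Let $C_{(l)}$ and $\widehat C_{(l)}$ be the population and sample MCV of the first $l$ variables. Set $s_0=0$, $C_{(0)}=\infty$ and
\begin{align*}
s_l=\frac{1}{1+\widehat C_{(l)}^2},\qquad r_l=s_l-s_{l-1},\qquad x_l=\frac n2\Big(\frac1{C_{(l)}^2}-\frac1{C_{(l-1)}^2}\Big),\qquad l=1,\ldots,d.
\end{align*}
The vectors $\mbf r$ and $\mbf x$ have nonnegative entries. Their coordinate sums
\begin{align*}
s=|\mbf r|=\frac1{1+\widehat C^2},\qquad y=|\mbf x|=\frac{n}{2C^2}
\end{align*}
are one-to-one functions of $\widehat C$ and $C$. The vector $\mbf r$ is a maximal invariant of $(\mbf{\widehat\mu},\mbf{\widehat\Sigma})$ under the nonsingular lower triangular matrices. For $d\ge2$ we also use the coarser quantities
\begin{align*}
(u,v)=(s_{d-1},r_d),\qquad (\xi,\eta)=(x_1+\cdots+x_{d-1},\,x_d),
\end{align*}
so that $u+v=s$ and $\xi+\eta=y$. Observing $(u,v)$ amounts to observing $\widehat C_{(d-1)}$ and $\widehat C$.

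Let $P_0$ refer to the case $\mbf\mu=\mbf0$, in which $(\mbf r,1-s)$ has the Dirichlet distribution with parameters $\frac12,\ldots,\frac12,\frac{n-d}2$. Kummer's function is $\Phi(a,b;z)=\sum_{j\ge0}(a)_jz^j/\{(b)_jj!\}$. The following formulas are classical, see \cite{GKS}.

\begin{lemma}\label{lem:dens}
Relative to their laws under $P_0$, the statistics $s$, $\mbf r$ and $(u,v)$ have the densities $e^{-y}\Phi(\frac n2,\frac d2;ys)$, $e^{-y}K(\mbf x,\mbf r)$ and $e^{-y}G(\xi,\eta;u,v)$, respectively, where
\begin{align}
K(\mbf x,\mbf r)&=\prod_{l=1}^d e^{s_{l-1}x_l}\,\Phi\Big(\frac{n-l+1}2,\frac12;r_lx_l\Big),\label{eqn:K}\\
G(\xi,\eta;u,v)&=\Phi\Big(\frac n2,\frac{d-1}2;u\xi\Big)\,e^{u\eta}\,\Phi\Big(\frac{n-d+1}2,\frac12;v\eta\Big).\label{eqn:G}
\end{align}
\end{lemma}

Since $s=u+v$ is a function of $(u,v)$, the lemma implies
\begin{align}\label{eqn:avg}
\E_0\big\{G(\xi,\eta;u,v)\mid s\big\}=\Phi\Big(\frac n2,\frac d2;(\xi+\eta)s\Big).
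\end{align}
Under $P_0$, the ratio $u/s$ is independent of $s$. Hence both sides are continuous, and \eqref{eqn:avg} holds for every $s\in(0,1)$.

\section{Tests for a single group}\label{sec:one}

Fix a level $\alpha\in(0,1)$ and two different values $c_0,c_1\in(0,\infty]$. The noncentral $F$-test of $C=c_0$ in the direction of $c_1$ is
\begin{align*}
\varphi^*=\I\{\widehat C<F_{c_0}^{-1}(\alpha)\}\ \text{ if }c_1<c_0,\qquad
\varphi^*=\I\{\widehat C>F_{c_0}^{-1}(1-\alpha)\}\ \text{ if }c_1>c_0.
\end{align*}
Its power is constant on $\{C=c_1\}$, say equal to $\beta^*$. To show that no test guarantees more, we need priors on two sets of the form $\{|\mbf x|=y\}$ whose Bayes factor crosses a given level exactly where $s$ crosses its critical value. The next lemma is the source of these priors.

\begin{lemma}\label{lem:chain}
For every $t\ge0$ there is a Markov kernel $Q_t$ on $[0,\infty)^d$ such that $Q_t(\mbf x,\cdot)$ is concentrated on $\{\mbf x':|\mbf x'|\le|\mbf x|+t\}$ and
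\begin{align}\label{eqn:chain}
\int K(\mbf x',\mbf r)\,Q_t(\mbf x,\mathrm d\mbf x')=e^{ts}K(\mbf x,\mbf r)\qquad\text{for all }\mbf x,\mbf r\in[0,\infty)^d.
\end{align}
\end{lemma}

One step of this chain multiplies the likelihood by a factor that depends on the data only through $\widehat C$. Moreover, $|\mbf x|$ rises by at most $t$ in a step, so the chain can be stopped almost exactly at a prescribed MCV. For $\mbf x=\mbf0$, formula \eqref{eqn:chain} is a triangular analogue of the exponential Bayes factor of \cite{KS}. The one-dimensional building block of $Q_t$ is of the same type as the saw-tooth processes of \cite{CPY}. The multivariate kernel results from handing the mass lost in one coordinate to the preceding coordinates as running time.

\begin{theorem}\label{theo:one}
Let $k=1$ and $n>d\ge1$. Every test $\varphi$ with $\sup_{C=c_0}\E(\varphi)\le\alpha$ satisfies
\begin{align*}
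\inf_{C=c_1}\E(\varphi)\le\beta^*.
\end{align*}
Consequently, $\varphi^*$ is a maximin level-$\alpha$ test of $C\ge c_0$ against $C\le c_1$ if $c_1<c_0$, and of $C\le c_0$ against $C\ge c_1$ if $c_1>c_0$.
\end{theorem}

Thus no test meets given bounds on both error probabilities with fewer observations than the $F$-test, among sample sizes above $d$. The power bound also applies in every larger model that contains the normal distributions.

The theorem carries over to confidence bounds. If $U$ is any upper $(1-\alpha)$-confidence bound for $C$, then $\I\{U<c_0\}$ has level $\alpha$ at $c_0$. Therefore
\begin{align*}
\sup_{C=c_1}P(U\ge c_0)\ge 1-F_{c_1}\{F_{c_0}^{-1}(\alpha)\}\qquad\text{for all }0<c_1<c_0<\infty.
\end{align*}
The bound obtained by inverting the $F$-tests attains equality for all these pairs at once. Lower bounds are treated in the same way.

\section{Tests for several groups}\label{sec:several}

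The priors behind Theorem~\ref{theo:one} depend on the critical value. They make the Bayes factor constant on one level set of $\widehat C$. With several groups, the critical value for one group varies with the data of the others, so a whole interval of level sets has to be served by the same priors. The next lemma shows that this is impossible.

\begin{lemma}\label{lem:rigid}
Let $n>d\ge2$, and let $h$ be continuous and strictly monotone on $(0,\infty)$. Let $\pi$ be a nonzero finite measure with compact support in $\{(\xi,\eta)\in[0,\infty)^2:y=\xi+\eta>0\}$. Suppose that $n-d$ is even or that $y$ takes finitely many values on the support of $\pi$. If
\begin{align}\label{eqn:post}
\frac{\int h(y)\,G(\xi,\eta;u,v)\dd\pi}{\int G(\xi,\eta;u,v)\dd\pi}
\end{align}
agrees almost everywhere with a function of $u+v$ on $\{u,v>0,\ u+v\in J\}$ for some nonempty open interval $J\subset(0,1)$, then $y$ is constant $\pi$-almost everywhere.
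\end{lemma}

Fix two different vectors $\mbf c_0,\mbf c_1\in(0,\infty)^k$ and consider
\begin{align}\label{eqn:hyp}
\mathcal H_0:\mbf C=\mbf c_0\qquad\text{against}\qquad\mathcal H_1:\mbf C=\mbf c_1.
\end{align}
For tests based on $(\widehat C_1,\ldots,\widehat C_k)$ both hypotheses are simple. Let $\varphi^*$ be the Neyman--Pearson test of level $\alpha\in(0,1)$ in this class, and let $\beta^*$ be its power.

\begin{theorem}\label{theo:several}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item If $\mbf c_0$ and $\mbf c_1$ differ in exactly one entry, then $\varphi^*$ is maximin among all level-$\alpha$ tests for \eqref{eqn:hyp}.
\item If they differ in at least two entries, there is a test $\varphi$ with
\begin{align*}
\sup_{\mbf C=\mbf c_0}\E(\varphi)<\alpha\qquad\text{and}\qquad\inf_{\mbf C=\mbf c_1}\E(\varphi)>\beta^*.
\end{align*}
It depends only on the statistics $\widehat C_{(d-1)}$ and $\widehat C$ of the groups.
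\end{enumerate}
\end{theorem}

For example, take two groups of equal size, $\mbf c_0=(c,c')\trans$ and $\mbf c_1=(c',c)\trans$ with $c<c'$. The natural rule assigns the smaller MCV to the group with the smaller sample MCV, and it is a Neyman--Pearson test in the above sense. By part (ii), another rule has a smaller error probability for all means and covariance matrices with these two MCVs. For $d=1$ the group of linear maps is commutative, and the Hunt--Stein theorem excludes such an improvement.

A main effect in a large layout changes many cells at once. The loss from using only the sample MCVs then persists as the number of cells grows.

\begin{theorem}\label{theo:many}
Let $n>d\ge2$, and let $c_0,c_1\in(0,\infty)$ be different. Suppose that $\mbf c_0$ and $\mbf c_1$ differ in exactly $\ell$ groups, each of size $n$, in which they equal $c_0$ and $c_1$, respectively. There are constants $0<\rho<\bar\rho<1$, depending only on $n,d,c_0,c_1$, with the following properties.
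\begin{enumerate}[(i)]
\item The smallest sum of the two error probabilities of a test based on the sample MCVs is $\bar\rho^{\,\ell+o(\ell)}$ as $\ell\to\infty$.
\item For every $\ell$ there is a test whose error probability is at most $\rho^{\ell}$ at all parameters in $\mathcal H_0$ and $\mathcal H_1$.
\end{enumerate}
\end{theorem}

\section{Estimation}\label{sec:est}

We return to one group and estimate $\theta$, which stands for one of $C$, $B$ and $\log C$. The parameter space consists of all $(\mbf\mu,\mbf\Sigma)$ with $c_-\le C\le c_+$, where $0<c_-<c_+<\infty$ are arbitrary. The risk of an estimator $T$ is $R(T)=\E(T-\theta)^2$.

\begin{theorem}\label{theo:est}
Let $n>d\ge2$, and let $T_0$ be any estimator that is a function of $\widehat C$.
\begin{enumerate}[(i)]
\item There is an estimator $T$ with $\sup R(T)<\sup R(T_0)$. In particular, $T_0$ is not minimax.
\item If $n-d$ is even and $T_0$ is not almost surely constant, there are an estimator $T$ and an $\varepsilon>0$ with $R(T)\le R(T_0)-\varepsilon$ on the whole parameter space. In particular, $T_0$ is inadmissible.
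\end{enumerate}
In both parts $T$ can be chosen as a bounded function of $\widehat C_{(d-1)}$ and $\widehat C$.
\end{theorem}

Part (ii) applies to the plug-in estimator and to all its nonconstant bias-corrected or shrunken versions. It also applies to the Bayes estimators computed from the noncentral $F$-likelihood with a nondegenerate prior on $[c_-,c_+]$, although no function of $\widehat C$ dominates them. Constants have to be excluded, since they can have zero risk at one value of $C$.

\section{Conclusions}\label{sec:concl}

We examined the reduction of normal data to the sample MCV. For one-sided tests and confidence bounds in a single group it loses nothing in the minimax sense, so the noncentral $F$-distribution gives the exact limit of guaranteed power. For $d\ge2$ it does lose information when two MCV vectors differing in several groups are to be separated, and when the MCV is estimated over a compact range. In these problems the sample MCV of a subset of the variables is informative, although the parameter of interest involves all variables and $\mbf\Sigma$ is unrestricted.

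Three questions remain. First, we proved Theorem~\ref{theo:est}(ii) only for even $n-d$, and we do not know whether it holds for odd $n-d$. None of the other theorems has a parity condition. Second, Theorem~\ref{theo:several} concerns two fixed MCV vectors. It does not decide the maximin problem for a full contrast hypothesis $\mbf H\mbf C=\mbf0$ as in \cite{DS22}. Third, the improvements in Theorems~\ref{theo:several} and~\ref{theo:est} come from a separation argument, and we have not determined their size. The test in Theorem~\ref{theo:many} is obtained by maximizing a concave function of two distributions on intervals, which makes it a suitable starting point for a numerical study.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dens}}

The formula for $s$ is the noncentral beta density. We recall how it yields the other two. A lower triangular transformation changes neither $\mbf r$ nor $\mbf x$, so let $\mbf\Sigma=\mbf I_d$. With $\mbf e=\mbf 1_n/\sqrt n$, the columns of the $n\times d$ data matrix are then independent with laws $N_n(\pm\sqrt{2x_l}\,\mbf e,\mbf I_n)$. Moreover, $s_l$ is the squared length of the projection of $\mbf e$ on the span of the first $l$ columns.

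Condition on the first $l-1$ columns, and project $\mbf e$ and column $l$ on their orthogonal complement, which has dimension $n-l+1$. The squared cosine between the projections is $r_l/(1-s_{l-1})$. It has a beta distribution with parameters $\frac12$ and $\frac{n-l}2$ and noncentrality $2x_l(1-s_{l-1})$. Its density relative to the central case is
\begin{align*}
e^{-x_l(1-s_{l-1})}\,\Phi\Big(\frac{n-l+1}2,\frac12;r_lx_l\Big).
\end{align*}
Multiplying over $l$ gives \eqref{eqn:K}. Multiplying the last factor by the density of $s_{d-1}$ gives \eqref{eqn:G}.\qed

\subsection{Proof of Lemma \ref{lem:chain}}

\textit{One coordinate.} Fix $a\ge1$. We construct probability measures $q_t(x,\cdot)$ on $[0,x+t]$, for $x,t\ge0$, such that
\begin{align}\label{eqn:one}
\int\Phi(a,\tfrac12;rx')\,q_t(x,\mathrm dx')=e^{rt}\,\Phi(a,\tfrac12;rx),\qquad r\ge0.
\end{align}
Define an operator on polynomials by
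\begin{align*}
Sf(x)=f'(x)-\big(a-\tfrac12\big)\int_0^1w^{a-1}f'(wx)\dd w.
\end{align*}
Then $S1=0$ and $Sx^j=j(j-\frac12)(a+j-1)^{-1}x^{j-1}$ for $j\ge1$. So the monomials $p_j(x)=(a)_jx^j/\{(\frac12)_jj!\}$ satisfy $Sp_j=p_{j-1}$. Since $S$ lowers the degree, $e^{tS}f(x)$ is a polynomial in $(t,x)$.

We claim that if a polynomial $f$ is positive on $[0,L]$, then $e^{tS}f(x)\ge0$ on the triangle $D=\{t,x\ge0,\ t+x\le L\}$. Let $\varepsilon>0$ and $F(t,x)=e^{tS}f(x)+\varepsilon t$, so that
\begin{align}\label{eqn:pde}
\partial_tF=SF+\varepsilon.
\end{align}
Suppose that $F$ has a zero in $D$, and take a zero $(t_0,x_0)$ with minimal $t_0$. Then $t_0>0$ and $F\ge0$ on $D\cap\{t\le t_0\}$. For $\gamma\in[0,1]$ and small $w>0$, the point $(t_0-w,x_0+\gamma w)$ belongs to this set. Hence
\begin{align}\label{eqn:dir}
\partial_tF(t_0,x_0)\le\gamma\,\partial_xF(t_0,x_0)\qquad\text{for all }\gamma\in[0,1].
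\end{align}
If $x_0=0$, then $SF=(2a)^{-1}\partial_xF$ at this point, and \eqref{eqn:dir} contradicts \eqref{eqn:pde}. If $x_0>0$ and $a>1$, integration by parts gives
\begin{align*}
\int_0^1w^{a-1}\partial_xF(t_0,wx_0)\dd w=-\frac{a-1}{x_0}\int_0^1w^{a-2}F(t_0,wx_0)\dd w\le0.
\end{align*}
For $a=1$ the left side equals $-F(t_0,0)/x_0\le0$. In both cases $SF\ge\partial_xF\ge\partial_tF$ at $(t_0,x_0)$, which again contradicts \eqref{eqn:pde}. Thus $F>0$ on $D$, and $\varepsilon\to0$ proves the claim.

By the claim, $f\mapsto e^{tS}f(x)$ is a positive linear functional on the polynomials on $[0,x+t]$, and it maps $1$ to $1$. The theorems of Weierstrass and Riesz represent it by a probability measure $q_t(x,\cdot)$. Its moments are continuous in $(t,x)$ and its support is locally bounded, so it depends weakly continuously on $(t,x)$. Finally, $\Phi(a,\frac12;rx)=\sum_jr^jp_j(x)$ and
\begin{align*}
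\sum_{j\ge0}r^je^{tS}p_j(x)=\sum_{j\ge0}r^j\sum_{i=0}^j\frac{t^i}{i!}\,p_{j-i}(x)=e^{rt}\,\Phi(a,\tfrac12;rx),
\end{align*}
where all terms are nonnegative. This is \eqref{eqn:one}.

\textit{Induction on the coordinates.} Let $K_l$ be the product of the first $l$ factors in \eqref{eqn:K}. We construct kernels $Q^{(l)}_t$ on $[0,\infty)^l$, jointly measurable in $t$ and the starting point, which raise the coordinate sum by at most $t$ and multiply $K_l$ by $e^{ts_l}$. Since $n>d$, all the numbers $a_l=(n-l+1)/2$ are at least $1$. For $l=1$ take $q_t$ with $a=a_1$.

For $l>1$, first draw $x_l'$ from $q_t(x_l,\cdot)$ with $a=a_l$, and put
\begin{align*}
t'=x_l+t-x_l'\ge0.
\end{align*}
Then draw $(x_1',\ldots,x_{l-1}')$ from $Q^{(l-1)}_{t'}((x_1,\ldots,x_{l-1}),\cdot)$. The coordinate sum rises by at most $t'+x_l'-x_l=t$. By the induction hypothesis and \eqref{eqn:one},
\begin{align*}
\E\{K_l(\mbf x',\mbf r)\}&=K_{l-1}(\mbf x,\mbf r)\,\E\big\{e^{s_{l-1}(t'+x_l')}\,\Phi(a_l,\tfrac12;r_lx_l')\big\}\\
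&=K_{l-1}(\mbf x,\mbf r)\,e^{s_{l-1}(x_l+t)}\,e^{r_lt}\,\Phi(a_l,\tfrac12;r_lx_l)=e^{ts_l}K_l(\mbf x,\mbf r).
\end{align*}
The kernel $Q_t=Q_t^{(d)}$ has the required properties.\qed

\subsection{Proof of Theorem \ref{theo:one}}

\textit{The priors.} Fix $0\le y_0<y_1$ and $\tau\in(0,1)$. We show that there are nonzero finite measures $\lambda_j$ on $\{|\mbf x|=y_j\}$, $j=0,1$, for which $m_j(\mbf r)=\int K(\mbf x,\mbf r)\,\lambda_j(\mathrm d\mbf x)$ satisfies
\begin{align}\label{eqn:cross}
(s-\tau)\{m_1(\mbf r)-m_0(\mbf r)\}\ge0\qquad\text{whenever }s>0.
\end{align}
For $t\in(0,1)$, let $(\mbf Z_i)_{i\ge0}$ be the Markov chain with kernel $Q_t$ and $\mbf Z_0=\mbf 0$. Put $N_j=\inf\{i:|\mbf Z_i|\ge y_j\}$, so that $N_0\le N_1\le\infty$, and
\begin{align*}
\lambda_j^t(A)=\E\big(e^{-\tau tN_j}\,\I\{N_j<\infty,\ \mbf Z_{N_j}\in A\}\big).
\end{align*}
This measure has mass at most $1$. By Lemma~\ref{lem:chain} it is concentrated on $\{y_j\le|\mbf x|\le y_j+t\}$.

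Fix $\mbf r$ with $s>0$. By \eqref{eqn:chain}, $W_i=e^{-sti}K(\mbf Z_i,\mbf r)$ is a positive martingale with $W_0=1$. Stopped at $N_1$, it is bounded, because $|\mbf Z_i|\le y_1+1$ for $i\le N_1$. On $\{N_1=\infty\}$ it tends to $0$. So the stopped martingale is closed by $W=W_{N_1}\I\{N_1<\infty\}$, and $\E(W)=1$. Optional stopping at $N_j$ gives
\begin{align}\label{eqn:stop}
\int K(\mbf x,\mbf r)\,\lambda_j^t(\mathrm d\mbf x)
=\E\big(e^{(s-\tau)tN_j}W_{N_j}\I\{N_j<\infty\}\big)
=\E\big(e^{(s-\tau)tN_j}\,W\big),
\end{align}
where the last integrand is $0$ if $W=0$. Since $N_0\le N_1$, this proves \eqref{eqn:cross} for the measures $\lambda_j^t$. It also shows that \eqref{eqn:stop} equals $1$ when $s=\tau$.

All the measures live on one compact set. Let $t\to0$ along a sequence for which both converge weakly. The limits $\lambda_j$ are concentrated on $\{|\mbf x|=y_j\}$ and satisfy \eqref{eqn:cross}, as $K$ is continuous. They are nonzero because $m_j(\mbf r)=1$ when $s=\tau$.

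\textit{Reduction of an arbitrary test.} By sufficiency, let $\varphi$ be a function of $(\mbf{\widehat\mu},\mbf{\widehat\Sigma})$. The group of nonsingular lower triangular matrices is solvable, hence amenable, and it preserves $y$. By the Hunt--Stein theorem \citep[Theorem 8.5.1, with Theorem 6.5.1]{LR} there is an invariant test $\psi$ whose power at each parameter lies between the infimum and the supremum of the power of $\varphi$ over the orbit of that parameter. This is the reduction of \cite{GKS}, and $\psi$ is a function of $\mbf r$.

\textit{Conclusion.} Let $\beta_j=P(s>\tau)$ when $y=y_j$. By \eqref{eqn:cross},
\begin{align*}
\int(\I\{s>\tau\}-\psi)(m_1-m_0)\dd P_0\ge0.
\end{align*}
By Lemma~\ref{lem:dens}, this says that $e^{y_1}\int\{\beta_1-\E_{\mbf x}(\psi)\}\dd\lambda_1\ge e^{y_0}\int\{\beta_0-\E_{\mbf x}(\psi)\}\dd\lambda_0$. With $w_j=e^{y_j}\int\mathrm d\lambda_j>0$ we obtain, for every test $\varphi$,
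\begin{align}\label{eqn:trade}
w_1\Big\{\beta_1-\inf_{y=y_1}\E(\varphi)\Big\}\ge w_0\Big\{\beta_0-\sup_{y=y_0}\E(\varphi)\Big\}.
\end{align}
If $c_1<c_0$, take $y_j=n/(2c_j^2)$ and choose $\tau$ with $\beta_0=\alpha$. Then $\beta_1=\beta^*$, and \eqref{eqn:trade} gives the assertion. If $c_1>c_0$, take $y_j=n/(2c_{1-j}^2)$ and choose $\tau$ with $\beta_1=1-\alpha$. Then $\beta_0=1-\beta^*$, and we apply \eqref{eqn:trade} to $1-\varphi$. The last statement of the theorem follows because the power of $\varphi^*$ is monotone in $C$.\qed

\subsection{Proof of Lemma \ref{lem:rigid}}

We use the following properties of Kummer's function for $a>b>0$ \citep[formulas 13.2.39, 13.3.15, 13.7.1 and 13.7.2]{NIST}.
\begin{enumerate}[(K1)]
\item If $a-b$ is an integer, then $e^{-z}\Phi(a,b;z)=\Phi(b-a,b;-z)$ is a polynomial of degree $a-b$ with positive coefficients and constant term $1$.
\item If $a-b$ is not an integer, then as $z\to\infty$, with $\kappa=\Gamma(b)/\Gamma(b-a)\neq0$,
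\begin{align*}
\Phi(a,b;-z)=\kappa z^{-a}\{1+O(z^{-1})\},\qquad \Phi'(a,b;-z)=a\kappa z^{-a-1}\{1+O(z^{-1})\},
\end{align*}
where $\Phi'$ is the derivative in the last argument.
\item $\log\Phi(a,b;z)=z+O\{\log(2+z)\}$ for $z\ge0$.
\end{enumerate}
From now on let $a=n/2$, $b=(d-1)/2$ and $q=(n-d)/2$, so that $a-b=q+\frac12$.

We may take $h$ increasing. Let $y_0>0$ be the minimum of $y$ on the support of $\pi$, and put
\begin{align*}
\pi_0=\pi,\qquad \mathrm d\pi_1=\{h(y)-h(y_0)\}\dd\pi.
\end{align*}
Suppose, for a contradiction, that $y$ is not almost everywhere constant. Then $\pi_1$ is a nonzero positive measure. Define the entire functions
\begin{align*}
m_j(u,v)=\int G(\xi,\eta;u,v)\dd\pi_j,\qquad \bar m_j(s)=\int\Phi(a,b+\tfrac12;ys)\dd\pi_j,\qquad j=0,1.
\end{align*}
By assumption, $m_1=g(u+v)m_0$ almost everywhere on the given strip for some function $g$. Averaging with \eqref{eqn:avg} yields $\bar m_1=g\bar m_0$ almost everywhere on $J$. Therefore
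\begin{align}\label{eqn:id}
m_1(u,v)\,\bar m_0(u+v)=m_0(u,v)\,\bar m_1(u+v)
\end{align}
on the strip and, by analyticity, for all real $u$ and $v$. We study
\begin{align*}
f(t)=\bar m_1(-t)/\bar m_0(-t)\qquad\text{as }t\to\infty.
\end{align*}

\medskip\noindent\textit{Case 1: $n-d$ is odd.} Here $q$ is not an integer. Since $y\ge y_0$, (K2) gives
\begin{align}\label{eqn:lim}
f(t)\to\int y^{-a}\dd\pi_1\Big/\int y^{-a}\dd\pi_0>0.
\end{align}
On the other hand, $a-b$ is an integer. By (K1), $G(\xi,\eta;-t,0)=e^{-ty}L(-t\xi)$ for a polynomial $L$ with $L(0)=1$. Since $y$ takes finitely many values,
\begin{align*}
e^{ty_0}m_0(-t,0)=\int_{\{y=y_0\}}L(-t\xi)\dd\pi+o(1),\qquad e^{ty_0}m_1(-t,0)=o(1).
\end{align*}
The integral is a polynomial in $t$ that is positive at $t=0$, so it stays away from zero for large $t$. Now \eqref{eqn:id} gives $f(t)\to0$, contrary to \eqref{eqn:lim}.

\medskip\noindent\textit{Case 2: $n-d$ is even.} Here $q$ is a positive integer. By (K1), for large $t$ the function $(-1)^q\bar m_j(-t)$ lies between two positive multiples of $t^q\int e^{-ty}\dd\pi_j$. After normalization, the measure $e^{-ty}\dd\pi$ concentrates near $y=y_0$. Writing $y_j$ for the minimum of $y$ on the support of $\pi_j$, we obtain
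\begin{align}\label{eqn:zero}
0<f(t)\to0,\qquad t^{-1}\log|\bar m_j(-t)|\to-y_j.
\end{align}
Also by (K1),
\begin{align}\label{eqn:Geven}
G(\xi,\eta;u,v)=\Phi(a,b;u\xi)\,e^{(u+v)\eta}\,L(v\eta),
\end{align}
where now $L(z)=\Phi(-q,\frac12;-z)=1+2qz+\cdots$ has degree $q$. Let $\eta_j\le y_j$ be the minimum of $\eta$ on the support of $\pi_j$. We distinguish two possibilities.

\medskip\noindent\textit{Case 2a: $\eta_0<y_0$.} Put $\mathcal D=(2q+1)\partial_u-\partial_v$. We first show that for each $j$ with $\eta_j<y_j$,
\begin{align}\label{eqn:D}
t^{-1}\log|m_j(-t,0)|\to-\eta_j,\qquad \frac{\mathcal Dm_j}{m_j}(-t,0)=\frac{(2q+1)a}{t}+O(t^{-2}).
\end{align}
Let $\delta=(y_j-\eta_j)/2$. As $a-b$ is not an integer, (K2) applies to $\Phi(a,b;\cdot)$. In particular, this function and its derivative are bounded on the negative half-line. On the part of the support where $\xi<\delta$ we have $\eta>\eta_j+\delta$. This part therefore contributes $O(e^{-t(\eta_j+\delta)})$ to $m_j$ and to $\mathcal Dm_j$ at $(-t,0)$.

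On the part where $\xi\ge\delta$, (K2) and \eqref{eqn:Geven} give, uniformly and at $(u,v)=(-t,0)$,
\begin{align*}
G&=\kappa(t\xi)^{-a}e^{-t\eta}\{1+O(t^{-1})\},\\
\partial_uG&=\{\eta+a/t+O(t^{-2})\}\,G,\qquad \partial_vG=(2q+1)\eta\,G.
\end{align*}
Thus $G$ has constant sign there for large $t$, and $\mathcal DG=\{(2q+1)a/t+O(t^{-2})\}G$. This part contains all support points with $\eta\le\eta_j+\delta$. Its contribution to $m_j$ has modulus $e^{-t\eta_j+o(t)}$, which exceeds that of the first part by an exponential factor. This proves \eqref{eqn:D}.

By \eqref{eqn:id}, \eqref{eqn:zero} and \eqref{eqn:D} for $j=0$,
\begin{align*}
t^{-1}\log\Big|\frac{m_1(-t,0)}{\bar m_1(-t)}\Big|=t^{-1}\log\Big|\frac{m_0(-t,0)}{\bar m_0(-t)}\Big|\to y_0-\eta_0>0.
\end{align*}
Since $m_1(-t,0)=O(e^{-t\eta_1})$, the limit is at most $y_1-\eta_1$. Hence $\eta_1<y_1$, and \eqref{eqn:D} holds for $j=1$ too. Near $(-t,0)$ we have $m_1/m_0=f(-u-v)$. Subtracting the two expansions in \eqref{eqn:D} yields
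\begin{align*}
-2q\,(\log f)'(t)=\mathcal D\log\frac{m_1}{m_0}(-t,0)=O(t^{-2}).
\end{align*}
So $\log f(t)$ has a finite limit, contrary to \eqref{eqn:zero}.

\medskip\noindent\textit{Case 2b: $\eta_0=y_0$.} Now $\eta\ge y_0>0$ on the support of $\pi$. Let $\xi^*$ be the maximum of $\xi$ there. Fix a large $t$, put $v=-t-u$ and let $u\to\infty$. Then $L(v\eta)/v^q$ converges uniformly to a positive multiple of $\eta^q$. Hence, by \eqref{eqn:Geven}, $G\dd\pi/m_0$ is a probability measure for large $u$. By (K3), its mass on $\{\xi>\xi^*-\varepsilon\}$ tends to $1$ for every $\varepsilon>0$, and on this set $y>y_0+\xi^*-\varepsilon$. By \eqref{eqn:id}, $f(t)$ is the mean of $h(y)-h(y_0)$ under this measure. It follows that
\begin{align*}
f(t)\ge h(y_0+\xi^*)-h(y_0).
\end{align*}
In view of \eqref{eqn:zero}, this forces $\xi^*=0$.

Consequently $\eta=y$ on the support, and $m_j(-v,v)=\int L(vy)\dd\pi_j$. Compare the coefficients of $v$ in \eqref{eqn:id} along $u=-v$. They give
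\begin{align*}
\int y\dd\pi_1\int\mathrm d\pi_0=\int y\dd\pi_0\int\mathrm d\pi_1.
\end{align*}
Thus $y$ and $h(y)$ are uncorrelated under the normalized $\pi$. As $h$ is strictly increasing, $y$ is almost everywhere constant. This contradiction completes the proof.\qed

\subsection{Proof of Theorem \ref{theo:several}}

We use the standard separation argument of decision theory in the following form.

\begin{lemma}\label{lem:sep}
Let $\Theta$ be a compact metric space and $\mathcal F$ a nonempty set of continuous functions on $\Theta$. Suppose that every convex combination of members of $\mathcal F$ is bounded above by a member of $\mathcal F$. If no member is positive on all of $\Theta$, there is a probability measure $\Pi$ with $\int F\dd\Pi\le0$ for all $F\in\mathcal F$.
\end{lemma}

Indeed, the convex hull of $\mathcal F$ misses the open cone of positive functions. A separating functional is nonnegative on this cone, and the Riesz theorem represents it by a nonzero positive measure.

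\textit{Part (i).} Give each group in which $\mbf c_0$ and $\mbf c_1$ agree the same fixed parameters under both hypotheses. The data of these groups are then only a source of randomization. Theorem~\ref{theo:one}, applied to the remaining group, bounds the guaranteed power by $\beta^*$.

\textit{Part (ii).} Discard the groups in which the vectors agree. So we may assume that they differ in all $k\ge2$ groups. In this proof, $s_i,u_i,v_i,\xi_i,\eta_i$ and $G_i$ refer to group $i$, and $P_0$ is the product of the group-wise laws. Let $y_{ij}$ be the value of $y$ in group $i$ under $\mathcal H_j$, and let $\Phi_i=\Phi(n_i/2,d/2;\cdot)$. Then $\varphi^*=\I\{\Lambda>\Lambda_\alpha\}$, where
\begin{align*}
\Lambda(s_1,\ldots,s_k)=\prod_{i=1}^k\frac{\Phi_i(y_{i1}s_i)}{\Phi_i(y_{i0}s_i)}.
\end{align*}
The function $z\Phi_i'(z)/\Phi_i(z)$ is the mean of a power series distribution and is strictly increasing in $z>0$. Therefore no partial derivative of $\Lambda$ vanishes on $(0,1)^k$. Since $0<\alpha<1$, the level set $\Gamma=\{\Lambda=\Lambda_\alpha\}\subset(0,1)^k$ is nonempty.

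Let $\Theta_j=\prod_i\{\xi_i,\eta_i\ge0,\ \xi_i+\eta_i=y_{ij}\}$. To each test $\varphi$ based on $(u_i,v_i)_{i\le k}$, assign the continuous function that equals $\alpha-\E(\varphi)$ on $\Theta_0$ and $\E(\varphi)-\beta^*$ on $\Theta_1$. If the assertion fails, Lemma~\ref{lem:sep} gives a probability measure $\Pi$ on $\Theta_0\cup\Theta_1$ under which all these functions have nonpositive integrals. The function assigned to $\varphi^*$ is zero. Hence $\varphi^*$ maximizes $\int\varphi\,(p_1-p_0)\dd P_0$, where
\begin{align*}
p_j=\int_{\Theta_j}\prod_{i=1}^ke^{-y_{ij}}G_i(\xi_i,\eta_i;u_i,v_i)\dd\Pi.
\end{align*}
By continuity, $p_1\ge p_0$ where $\Lambda>\Lambda_\alpha$ and $p_1\le p_0$ where $\Lambda<\Lambda_\alpha$. Thus
\begin{align}\label{eqn:bdry}
p_1=p_0\qquad\text{whenever }(s_1,\ldots,s_k)\in\Gamma.
\end{align}
In particular, $\Pi$ charges both $\Theta_0$ and $\Theta_1$.

By the implicit function theorem, the projection of $\Gamma$ on the first coordinate contains an open interval $J$. For $s_1\in J$, choose $s_2,\ldots,s_k$ with $(s_1,\ldots,s_k)\in\Gamma$. Average \eqref{eqn:bdry} over $(u_i,v_i)$ given $s_i$, for $i=2,\ldots,k$. By \eqref{eqn:avg}, this replaces $G_i$ by $\Phi_i(y_{ij}s_i)$, which is constant on $\Theta_j$. Let $\lambda_j$ be the first marginal of the restriction of $\Pi$ to $\Theta_j$. We conclude that $\int G_1\dd\lambda_1/\int G_1\dd\lambda_0$ depends only on $s_1=u_1+v_1$ for $s_1\in J$.

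The same then holds for the ratio \eqref{eqn:post} with $\pi=\lambda_0+\lambda_1$ and $h(y)=y$. But $\pi$ charges exactly two values of $y$, which contradicts Lemma~\ref{lem:rigid}.\qed

\subsection{Proof of Theorem \ref{theo:many}}

Let $y_j=n/(2c_j^2)$ and $\bar p_j(s)=e^{-y_j}\Phi(\frac n2,\frac d2;y_js)$. For two simple hypotheses and $\ell$ independent observations, the smallest sum of error probabilities is $\bar\rho^{\,\ell+o(\ell)}$ \citep{Chernoff}, where here
\begin{align*}
\bar\rho=\min_{0\le\gamma\le1}\int\bar p_0^{\,1-\gamma}\bar p_1^{\,\gamma}\dd P_0<1.
\end{align*}
This proves (i). Fix a minimizer $\gamma$, which lies in $(0,1)$.

For (ii) we follow the affinity method for testing between convex sets \citep[Chapter 16]{LeCam}. Let $\Theta_j=\{\xi,\eta\ge0,\ \xi+\eta=y_j\}$. For probability measures $\lambda_j$ on $\Theta_j$ put $p_j=e^{-y_j}\int G\dd\lambda_j$. These densities are uniformly bounded above and away from zero. By weak compactness, $\int p_0^{1-\gamma}p_1^\gamma\dd P_0$ attains its maximum $\rho>0$, and we fix a maximizing pair. H\"older's inequality and \eqref{eqn:avg} give
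\begin{align*}
\E_0(p_0^{1-\gamma}p_1^\gamma\mid s)\le\bar p_0^{\,1-\gamma}\bar p_1^{\,\gamma}.
\end{align*}
If equality held almost surely, $p_1/p_0$ would be a function of $s$. Lemma~\ref{lem:rigid} with $\pi=\lambda_0+\lambda_1$ excludes this. Hence $\rho<\bar\rho$.

Moving $\lambda_0$ or $\lambda_1$ towards a point mass cannot increase the maximum. Differentiating in these directions gives
\begin{align*}
\E\{(p_1/p_0)^{\gamma}\}\le\rho\ \text{ on }\Theta_0,\qquad \E\{(p_0/p_1)^{1-\gamma}\}\le\rho\ \text{ on }\Theta_1.
\end{align*}
Reject $\mathcal H_0$ if the product of $p_1/p_0$ over the $\ell$ groups exceeds $1$. By independence and Markov's inequality, each error probability is at most $\rho^\ell$, whatever the parameters of the individual groups.\qed

\subsection{Proof of Theorem \ref{theo:est}}

Write $\theta=h(y)$. For each of the three choices, $h$ is strictly monotone, analytic and unbounded on $(0,\infty)$. Let
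\begin{align*}
\Theta=\{(\xi,\eta)\in[0,\infty)^2:\ n/(2c_+^2)\le\xi+\eta\le n/(2c_-^2)\},
\end{align*}
and let $\mathcal T$ be the set of bounded measurable functions of $(u,v)$. For $T\in\mathcal T$, the risk is a continuous function on $\Theta$, and it is convex in $T$. The Bayes estimator in $\mathcal T$ for a prior $\Pi$ on $\Theta$ is almost surely unique. It equals \eqref{eqn:post} with $\mathrm d\pi=e^{-y}\dd\Pi$.

Let $T_1$ be the projection of $T_0$ onto the interval of possible values of $\theta$. Then $T_1\in\mathcal T$ is a function of $s$, and
\begin{align}\label{eqn:proj}
R(T_0)\ge R(T_1)+\E\min\{(T_0-T_1)^2,1\}.
\end{align}

\textit{Part (i).} Let $V=\max_\Theta R(T_1)$. This number is positive, since the laws of $s$ are mutually absolutely continuous and $\theta$ is not constant. It suffices to find $T\in\mathcal T$ with $R(T)<V$ on $\Theta$. If there is none, Lemma~\ref{lem:sep} gives a prior $\Pi$ with $\int R(T)\dd\Pi\ge V$ for all $T\in\mathcal T$. Then $T_1$ is Bayes for $\Pi$, and $R(T_1)=V$ on the support of $\Pi$.

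The risk of $T_1$ is the function
\begin{align*}
y\mapsto\int\{T_1-h(y)\}^2e^{-y}\,\Phi\Big(\frac n2,\frac d2;ys\Big)\dd P_0,
\end{align*}
which is analytic on $(0,\infty)$. It is unbounded there, because $T_1$ is bounded and $h$ is not. So it takes the value $V$ only finitely often on a compact interval, and $y$ has finitely many values on the support of $\Pi$. By Lemma~\ref{lem:rigid} it has just one. The Bayes risk is then zero, contrary to $V>0$.

\textit{Part (ii).} If $T_0\ne T_1$ with positive probability, the last term in \eqref{eqn:proj} is positive and continuous on $\Theta$, and we take $T=T_1$. Otherwise $T_0\in\mathcal T$ up to a null set. Suppose that no $T\in\mathcal T$ has $R(T)<R(T_0)$ on all of $\Theta$. Lemma~\ref{lem:sep} then gives a prior $\Pi$ for which $T_0$ is Bayes. Thus \eqref{eqn:post} is almost everywhere a function of $s$. Since $n-d$ is even, Lemma~\ref{lem:rigid} shows that $y$ is constant under $\Pi$. Then $T_0$ is almost surely constant, which was excluded.

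Hence some $T\in\mathcal T$ has $R(T)<R(T_0)$ on $\Theta$. By compactness, the difference is at least some $\varepsilon>0$.\qed

\end{document}
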